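# Kinetic and Potential Energy Shaping Cannot Balance a Buckled, Frictionless Elastica on a Cart

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gandhi, Borja and Ortega stabilized a one-mode model of a flexible pendulum on a cart, loaded beyond buckling, with a PID around two passive outputs. We determine how far energy shaping extends to the beam itself, modelled as a uniform, frictionless elastica with a tip mass. We consider all $C^4$ functions of kinetic plus potential form on the energy space that have a nondegenerate inertia, are critical at the upright position, and can be made non-increasing near it. The controller may have finitely many virtual degrees of freedom. We prove that, on the plant variables, the quadratic part of such a function is that of the PID design or of a collocated one. Consequently, a Lyapunov function of this form exists if and only if the load does not exceed the buckling load. The obstruction is nonlinear: if the weight of the beam is neglected, the linearized model has such a Lyapunov function for loads above buckling, up to three times that value. It also follows that static designs for frictionless modal truncations of a buckled beam must degenerate as modes are added.

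## 1. Introduction

Energy shaping stabilizes a mechanical system by giving the closed loop a Lyapunov function that is the sum of a new kinetic and a new potential energy. Controlled Lagrangians [2], IDA-PBC [3] and PID passivity-based control [4, 5] all have this aim. In finite dimensions, asking for such a Lyapunov function is equivalent to solving the matching equations with gyroscopic forces [6].

In [1] the PID of [4] is applied to a flexible beam clamped to a cart, whose tip mass exceeds the buckling load by about six percent. The stability proof retains one deflection mode and neglects the friction of the beam. Higher modes are visible in the experiments, so one may ask whether some energy shaping design can account for all of them.

We show that for the frictionless elastica the answer is negative. Among $C^4$ energies with nondegenerate inertia, the design of [1] and a collocated one exhaust all possibilities at second order (Proposition 1). Beyond buckling, both leave a saddle in the potential energy. Hence the buckling load is the exact limit of the method (Proposition 2).

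This does not follow from a linear analysis of spillover [7]. For the parameters of [1], the linearized beam, with all its modes, *can* be shaped (Proposition 3). What fails is the passage from a quadratic Lyapunov function to its quartic terms. Our proof lets three short waves interact with a fourth, arbitrary motion, and this forces the desired inertia to act locally along the beam.

Chang [8] characterized the systems that can be shaped when they are linear or have one unactuated degree of freedom. In the latter case the linearization decides. Sufficient conditions for two unactuated degrees of freedom are given in [9], and formal integrability is studied in [10]. The closest rigidity result we know is due to Auckly and Kapitanski [11]. They exhibit a system with two unactuated degrees of freedom whose matching equations, without gyroscopic forces, have only the basic solutions. For flexible systems, an energy–Casimir design for a beam on a cart appears in [12]. Nair et al. [13] prove that collocated partial feedback linearization is unstable for finite-dimensional soft robot models whose unactuated stiffness has a negative eigenvalue. Our impossibility result does not fix a control law, and it allows non-collocated feedback, gyroscopic forces and dynamic extension. The idea of excluding invariants through wave interactions goes back to Zakharov and Schulman [14].

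Section 2 describes the model and the class of designs. Section 3 proves the main results. Section 4 treats the linearized and truncated models, and Section 5 lists what remains open.

**Notation.** A prime or $\partial$ denotes the derivative with respect to arc length $s\in[0,1]$, and $d$ the Fréchet derivative. Unmarked integrals are over $[0,1]$ with respect to $ds$. Sobolev spaces are written $H^k$, the constant function $\mathbf 1$, and the imaginary unit $\mathrm i$. Intervals are open and nonempty.

## 2. System Dynamics and Problem Formulation

### 2.1. Distributed Euler–Lagrange model

Take the length, mass and bending stiffness of a uniform inextensible beam as units. Let $w(s)$ be the horizontal position of its points, $v=\dot w$ their horizontal velocity, and $z=z(w):=w(0)$ the position of the cart. With cart mass $m_c>0$ and tip mass $m_t>0$, define
$$
\mathcal H:=L^2(ds+m_c\delta_0+m_t\delta_1),\quad
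\mathcal V:=\{w\in H^2: w'(0)=0\},\quad
\mathcal D:=\{w\in\mathcal V\cap H^4: w''(1)=0\}.
$$
The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $\mathcal H$. We define $b\in\mathcal H$ by $\langle b,v\rangle=v(0)$.

The angle with the vertical is $\vartheta=\arcsin w'$, and the height is $h(w)(s)=\int_0^s\cos\vartheta$. The vertical velocity is
$$
\Lambda(w)v:=dh(w)v=-v\tan\vartheta+\int_0^s(\tan\vartheta)'\,v .
$$
Thus $\Lambda(w)$ is a bounded operator on $\mathcal H$, smooth in $w$ near $0\in\mathcal V$. The total energy is $H=T+V$, where
$$
T=\tfrac12\|v\|^2+\tfrac12\|\Lambda(w)v\|^2,\qquad
V=\int\left[\tfrac12\vartheta'^2+p\,(\cos\vartheta-1)\right].\tag{1}
$$
Here $p(s)$ is the weight carried by the section $s$. It is a positive affine function on $[0,1]$, constant if the weight of the beam is neglected.

With a force $\tau$ on the cart, the equations of motion are
$$
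D(w)\dot v+\Lambda(w)^*\,d^2h(w)[v,v]+B(w)=b\tau,\qquad D:=I+\Lambda^*\Lambda,\tag{2}
$$
where
$$
\langle B(w),\phi\rangle=dV(w)\phi=-\int\phi'\,\frac{\vartheta''+p\sin\vartheta}{\cos\vartheta},\qquad w\in\mathcal D,\ \phi\in\mathcal V .
$$
One more integration by parts shows that $B(w)\in\mathcal H$. Hence (2) gives $\dot v\in\mathcal H$ as a smooth function of $(w,v,\tau)\in\mathcal D\times\mathcal V\times\mathbb R$, for small $w$.

The linear part of $\dot v$ is $a:=-\mathcal Aw+b\tau$. Here $\mathcal A$ is the self-adjoint operator on $\mathcal H$, with domain $\mathcal D$, associated with the form
$$
\mathsf a[w,\phi]:=\int(w''\phi''-p\,w'\phi'),\qquad w,\phi\in\mathcal V .
$$
We call the beam **buckled** if $\mathsf a[w,w]<0$ for some $w$. For constant $p$ this means $p>\pi^2/4$.

By symmetry, $\dot v$ has no quadratic part. To write its cubic part $f$, put
$$
\mu(s):=m_t+1-s,\qquad (\mathcal M\rho)(s):=\int_0^1\mu(\max\{s,t\})\,\rho(t)\,dt ,
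$$
and note that $(\mathcal M\rho)'=-\int_0^s\rho$. To leading order $\Lambda(w)\phi=-\int_0^sw'\phi'$. Expanding (2) then gives, for smooth $w$, $v$ and $a$,
$$
-\langle f,\phi\rangle=\int\phi'\,w'\left[\mathcal M(v'^2+w'a')-\tfrac12(\partial^2+p)(w'^2)\right],\qquad\phi\in\mathcal V.\tag{3}
$$

**Remark 1.** The model of [1] is a one-mode approximation of this beam. Its frictionless linearization is the one-mode truncation of ours, with $p=MgL^2/EI$. The data in [1, Table 1] give $p\approx2.62$, whereas $\pi^2/4\approx2.47$.

### 2.2. Two known families of energy functions

Let $\bar m:=1+m_c+m_t$ and $V_N(w):=\bar mz-\langle w,\mathbf 1\rangle$. The passive outputs of [1, 4] and their storage functions become
$$
y_a:=\dot z,\qquad y_u:=\dot V_N,\qquad H_a:=\tfrac12y_a^2,\qquad H_u:=H(w,v-y_a\mathbf 1)=H+y_ay_u-\tfrac12\bar my_a^2 .
$$
Pairing (2) with $v$ and with $\mathbf 1$ gives $\dot H=\tau y_a$ and $\tau=\bar m\ddot z-\dot y_u$. Therefore $\dot H_a=\ddot z\,y_a$ and $\dot H_u=\ddot z\,y_u$.

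With $\tilde y:=k_ay_a+k_uy_u$, consider
$$
H_d=k_aH_a+k_uH_u+\tfrac12K_D\tilde y^2+\tfrac12K_I(k_az+k_uV_N)^2,\qquad k_ak_u\neq0,\tag{4}
$$
$$
H_d=k_uH+\tfrac12K_D\dot z^2+\tfrac12K_Iz^2,\qquad k_u\ne0 .\tag{5}
$$
The gains may have any sign. Family (4) is that of [1], with $k_e$ absorbed in the other gains. Family (5) is collocated: it adds a mass and a spring to the cart. Their derivatives are, respectively,
$$
\tilde y\left[\ddot z+K_D\dot{\tilde y}+K_I(k_az+k_uV_N)\right]\qquad\text{and}\qquad \dot z\left[k_u\tau+K_D\ddot z+K_Iz\right].\tag{6}
$$

### 2.3. Assignable energy functions

We allow the controller $r\ge0$ virtual coordinates $\zeta\in\mathbb R^r$, whose acceleration $\ddot\zeta=\nu$ is a free input. Let $q=(w,\zeta)$ and
$$
H_d=\tfrac12\langle D_d(q)\dot q,\dot q\rangle+V_d(q),\qquad V_d(0)=0,\quad dV_d(0)=0 .
$$
Here $D_d(q)$ is a bounded self-adjoint operator on $\mathcal H\times\mathbb R^r$, and $D_d$, $V_d$ are $C^4$ near the origin of $\mathcal V\times\mathbb R^r$. We call $H_d$ **assignable** if:

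- **(A1)** $D_d(0)$ is injective and its $r\times r$ controller block is invertible;
- **(A2)** at every $(w,\zeta,v,\dot\zeta)$ near the origin of $\mathcal D\times\mathbb R^r\times\mathcal V\times\mathbb R^r$, some input $(\tau,\nu)$ makes $\dot H_d\le0$.

Condition (A1) holds whenever $D_d(0)>0$.

**Problem formulation.** Determine the loads for which there is an assignable $H_d$ such that $D_d(0)>0$ and $V_d$ has a local minimum at the origin.

**Remark 2.** In (A2), $\dot H_d$ is the derivative of $H_d$ along the vector field, so no existence theory for (2) is needed. No regularity is asked of the feedback, and no structure of the closed loop. Friction on the cart can be absorbed in $\tau$.

## 3. Limits of Energy Shaping Control

Throughout this section $H_d$ is assignable.

### 3.1. Factorization of the power balance

A change of coordinates $\zeta\mapsto\zeta+\Gamma w$, with $\Gamma:\mathcal H\to\mathbb R^r$ bounded and linear, preserves assignability. By completing the square we may therefore assume
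$$
D_d(0)=\operatorname{diag}(G,G_c),
$$
with $G$ injective and $G_c$ invertible. Let $\bar H(w,v)$ be the restriction of $H_d$ to $\zeta=\dot\zeta=0$, and write its quadratic part as
$$
\tfrac12\langle Gv,v\rangle+\tfrac12P[w,w].
$$
Define the nonzero functional $N(v):=\langle Gb,v\rangle$. The first lemma adapts the usual passage from a Lyapunov inequality to matching conditions; compare [6].

**Lemma 1.** There is a continuous linear functional $Q_0$ on $\mathcal D$ such that
$$
P[w,v]-\langle G\mathcal Aw,v\rangle=Q_0(w)N(v),\qquad w\in\mathcal D,\ v\in\mathcal V.\tag{7}
$$
Moreover, near the origin,
$$
\dot{\bar H}=\sum_{i=0}^r\omega_i(w,v)\,\beta_i(w,v,\tau).\tag{8}
$$
All factors are $C^3$ and vanish at the origin. Their linear parts are combinations of $N(w)$, $N(v)$ and $\tau+Q_0(w)$.

*Proof.* Write
$$
\dot H_d=\mathcal L(q,\dot q)+(\tau,\nu)^\top\omega(q)\dot q .
$$
The drift $\mathcal L$ is an odd cubic polynomial in $\dot q$, with coefficients that are $C^3$ in $q$. By (A2) it is nonpositive for small $\dot q\in\ker\omega(q)$. Being odd, it vanishes on that kernel.

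The map $\omega(0)\dot q=(N(v),G_c\dot\zeta)$ is onto. Hence $\omega(q)$ has a $C^3$ right inverse $e(q)$ with values in $\mathcal V\times\mathbb R^r$. Then
$$
\mathcal L(q,\dot q)=\mathcal L(q,\dot q)-\mathcal L(q,\dot q-e\omega\dot q)=\alpha^\top\omega\dot q,\qquad
\alpha^\top:=\int_0^1d_{\dot q}\mathcal L(q,\dot q-te\omega\dot q)\,e\,dt .
$$
The function $\alpha$ is $C^3$ and even in $\dot q$. It vanishes at the origin because $dV_d(0)=0$. Its linear part thus has the form $(Q_0(w)+\ell^\top\zeta,\ \alpha_c(q))$. The quadratic terms of $\mathcal L$ give
$$
d^2V_d(0)[q,\dot q]-\langle G\mathcal Aw,v\rangle=(Q_0(w)+\ell^\top\zeta)N(v)+\dot\zeta^\top G_c\,\alpha_c(q).
$$
This contains (7). Symmetry of the Hessian also gives $G_c\alpha_c(w,0)=\ell N(w)$. Setting $\zeta=\dot\zeta=\nu=0$ in $\dot H_d=((\tau,\nu)+\alpha)^\top\omega\dot q$ proves (8). ∎

### 3.2. Test motions

For smooth $c$, put $\lambda c:=-c''''-(pc')'$. Let $\mathcal S$ be the space of $c\in C^\infty[0,1]$ such that every $x=\lambda^nc$, $n\ge0$, satisfies
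$$
x'(0)=x''(1)=0,\qquad m_t(\lambda x)(1)=(x'''+px')(1).
$$
This space contains $C_c^\infty(0,1)$ and is invariant under $\lambda$. For $c\in\mathcal S$ we have, in $\mathcal H$,
$$
\lambda c=-\mathcal Ac+bF(c),\qquad F(c):=m_c(\lambda c)(0)+c'''(0).\tag{9}
$$

At either end of the beam, the numbers $(\lambda^nc)^{(j)}$ with $n\ge0$ and $0\le j\le3$ are an invertible triangular transform of the Taylor coefficients of $c$. By Borel's lemma, a smooth function can be found with any prescribed values of them. This has three consequences.

- **(S1)** The functionals $z\circ\lambda^n$ and $F\circ\lambda^n$, $n\ge0$, are linearly independent on $\mathcal S$.
- **(S2)** The values $c(0)$, $c(1)$, $c'(1)$ are free on $\mathcal S$. Hence $\mathcal S$ is dense in $\mathcal V$ and in $\mathcal H$. Its elements that vanish near $0$ are dense in $b^\perp\subset\mathcal H$.
- **(S3)** The pair $(z(\lambda c),F(c))$ takes any given value on elements of $\mathcal S$ that are arbitrarily small in $\mathcal V$. Indeed, the value can be attained with $c=O(s^3)$, and $c$ can then be cut off outside $[0,\epsilon]$.

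With $Q:=Q_0+F$, equations (7) and (9) give
$$
P[c,v]+\langle G\lambda c,v\rangle=Q(c)N(v),\qquad c\in\mathcal S,\ v\in\mathcal V.\tag{10}
$$
We will work in the following subspace, whose codimension in $\mathcal S$ is at most eight:
$$
\mathcal S_0:=\{c\in\mathcal S:\ N(\lambda^nc)=Q(\lambda^nc)=0,\ 0\le n\le3\}.
$$

**Lemma 2.** If $c\in\mathcal S_0$ and $0\le n\le3$, then $G\lambda^nc\in\mathcal D$ and $\mathcal AG\lambda^nc=-G\lambda^{n+1}c$. In particular $Gc\in H^{16}$, and
$$
\|Gc\|_{H^4}\le\mathrm{const}\,(\|c\|+\|\lambda c\|).\tag{11}
$$

*Proof.* Let $x=\lambda^nc$ and $w\in\mathcal D$. By (7), $P[w,x]=\langle\mathcal Aw,Gx\rangle$. By (10), $P[x,w]=-\langle G\lambda x,w\rangle$. Since $P$ is symmetric and $\mathcal A$ is self-adjoint, $Gx\in\mathcal D$ and $\mathcal AGx=-G\lambda x$. The remaining claims follow from regularity for this fourth-order differential equation. ∎

### 3.3. Locality of the desired inertia

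The next lemma is the only place where the cubic term (3) is used.

**Lemma 3.** If $c\in\mathcal S_0$ is constant on an interval $J$, then $(Gc)''=0$ on $J$.

*Proof. Step 1: the quartic terms.* Evaluate (8) at $w,v\in\mathcal S$ and $\tau=F(w)$, so that $a=\lambda w$ in (3). Let $H_4$ be the quartic part of $\bar H$, and $\Omega$ that of the right side of (8). Since $\dot v$ has no quadratic part,
$$
dH_4(w,v)(v,\lambda w)=-\langle f,Gv\rangle+\Omega(w,v).\tag{12}
$$

Take $x_1,x_2,x_3\in C_c^\infty(J)$ and $x_4=c$. Put $\xi_j:=x_j'$ and $\eta:=(Gx_4)'$. In (12) substitute $(w,v)=\sum_j t_je_j$, where each $e_j$ is either a *position* $(x_j,0)$ or a *velocity* $(0,x_j)$. Then take the coefficient of $t_1t_2t_3t_4$.

In a multilinear expression, $\lambda_j$ denotes the substitution of $\lambda x_j$ for $x_j$. These four operations commute. Indices $i,j,l$ that occur together satisfy $\{i,j,l\}=\{1,2,3\}$.

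Two kinds of terms can be removed by finitely many linear conditions, imposed on $x_1$, $x_2$ and $x_3$ separately.

*Terms from $\Omega$.* In a product of a linear and a cubic part, the linear factor is evaluated at a single $e_j$. By Lemma 1 it vanishes if $N(x_j)=Q(x_j)=0$, which already holds for $j=4$. In a product of two quadratic parts, one factor pairs $e_4$ with some $e_j$, $j\le3$. Since $c$ is fixed, this factor is a linear functional of $x_j$, and we require it to vanish.

*Terms of $\langle f,Gv\rangle$ in which $G$ acts on $x_l$, $l\le3$.* Both $\xi_4$ and $(\lambda x_4)'$ vanish on $J$. So the only surviving integrands in (3) are $\phi'\xi_4\mathcal M\rho$, with $\rho$ supported in $J$. Now $\mathcal M\rho$ is constant to the left of $J$ and a multiple of $\mu$ to the right. Hence this part of $f$ lies in a fixed subspace of $\mathcal H$ of dimension at most two. We require $Gx_l$ to be orthogonal to it.

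The same reasoning applies when each $x_j$ is replaced by $\lambda^{n_j}x_j$, with $n_j\le3$. All the resulting conditions span a finite-dimensional space $\mathcal W$ of distributions of finite order on $J$. Assume that $\mathcal W$ annihilates $x_1,x_2,x_3$.

*Step 2: elimination of $H_4$.* We name the polarizations of $H_4$ by the arguments that are velocities: $W$ has none, $A_l$ has $l$ and $4$, and $C_l$ has $i$ and $j$. There are no others, because $\bar H$ is a kinetic plus a potential energy. Define
$$
U_l:=\int\eta\,\xi_l\,\mathcal M(\xi_i\xi_j),\qquad X_l:=\int\eta\,\xi_l\,(\partial^2+p)(\xi_i\xi_j),\qquad U:=U_1+U_2+U_3 .
$$
Choose the velocities to be $\{l\}$, $\{4\}$, $\{i,j,4\}$ and $\{1,2,3\}$ in turn. From (3) and (12) we get eight equations in seven unknowns:
$$
\begin{aligned}
W+\lambda_iC_j+\lambda_jC_i+\lambda_4A_l&=0,\\
W+\textstyle\sum_l\lambda_lA_l&=\textstyle\sum_l\left[(\lambda_i+\lambda_j)U_l-X_l\right],\\
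C_l+A_i+A_j&=2U_l,\\
C_1+C_2+C_3&=0 .
\end{aligned}\tag{13}
$$
By Step 1, they may be multiplied by any polynomial of degree at most three in $\lambda_1,\dots,\lambda_4$.

The last two lines give $A_l=C_l+U-2U_l$. The first two then become
$$
W+\lambda_iC_j+\lambda_jC_i+\lambda_4C_l=\lambda_4(2U_l-U),\tag{14}
$$
$$
W+\sum_l\lambda_lC_l=\Phi:=\sum_l(\lambda_lU_l-X_l).\tag{15}
$$
Add (15) to equation $l$ of (14), and subtract equations $i$ and $j$. With $\Delta_l:=\lambda_l+\lambda_4-\lambda_i-\lambda_j$ and $\sum_l C_l=0$, the result is
$$
2\Delta_lC_l=\Phi+\lambda_4(4U_l-U).
$$
Multiply by $\Delta_i\Delta_j$, sum over $l$, and use $\sum_l C_l=0$ again:
$$
\Psi:=\sum_l\Delta_i\Delta_j\left[\Phi+\lambda_4(4U_l-U)\right]=0.\tag{16}
$$
No line of (13) was multiplied by a polynomial of degree above three. By multilinearity, (16) also holds for complex test functions annihilated by $\mathcal W$.

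*Step 3: a formula for $\Phi$.* This step holds for arbitrary test functions. Put $\rho_l:=\xi_i\xi_j$ and $\sigma_l:=\mathcal M\rho_l$. Since $(\lambda x_l)'=-(\xi_l''+p\xi_l)''$, integration by parts gives
$$
\lambda_lU_l=-\int\xi_l\,(\partial^2+p)(\eta\sigma_l)''.
$$
Expanding with $\sigma_l''=-\rho_l$, we find
$$
\lambda_lU_l-X_l=\int\xi_l\left[4\eta'\rho_l'+6\eta''\rho_l-(4\eta'''+2p\eta')\sigma_l'-(\eta''''+p\eta'')\sigma_l\right].
$$
Since $\sum_l\xi_l\rho_l'=2(\xi_1\xi_2\xi_3)'$, it follows that
$$
\Phi=10\int\eta''\xi_1\xi_2\xi_3-\sum_l\int\xi_l\left[(4\eta'''+2p\eta')\sigma_l'+(\eta''''+p\eta'')\sigma_l\right].\tag{17}
$$

*Step 4: short waves.* Inside any subinterval of $J$, choose an interval as in Lemma A of the Appendix. Inside it choose four disjoint intervals $J_0,\dots,J_3$. For real $\chi\in C_c^\infty(J_0)$ and $k\to\infty$, let
$$
x_j=\frac{\chi\,e^{\mathrm ik_js}}{\mathrm ik_j},\qquad (k_1,k_2,k_3)=(k,k,-2k).
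$$
Then
$$
(\lambda^nx_j)'=(-k_j^4)^n\left(\chi+O(k^{-1})\right)e^{\mathrm ik_js},
$$
where the error estimate holds with all derivatives. Since $k_i+k_j=-k_l\ne0$, integration by parts gives
$$
\sigma_l'=\frac{\chi^2e^{-\mathrm ik_ls}}{\mathrm ik_l}+O(k^{-2}),\qquad\sigma_l=O(k^{-2}).\tag{18}
$$
Outside $J_0$, the function $\sigma_l$ decays faster than any power of $k$. These estimates persist under $\lambda_i$ and $\lambda_j$, apart from the factors $-k_i^4$ and $-k_j^4$.

Lemma A provides corrections $x_j^*\in C_c^\infty(J_j)$, of polynomial growth in $k$, such that (16) holds for the functions $x_j+x_j^*$. The supports are disjoint, so the corrections change neither $X_l$ nor $\rho_l$. They enter $U_l$ only through the factor $\xi_l$, where they are integrated against $\sigma_l$ outside $J_0$. The same is true after any of the substitutions in (16). Hence the uncorrected $\Psi$ tends to zero as $k\to\infty$.

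We have $U_l=O(k^{-2})$ and $X_l=O(k^2)$. Each of $\lambda_1,\lambda_2,\lambda_3$ raises the order by four, whereas $\lambda_4$ only replaces $\eta$ by another fixed bounded function. The terms of $\Psi$ that contain $\lambda_4$ are therefore $O(k^6)$.

At $(\lambda_1,\lambda_2,\lambda_3,\lambda_4)=-k^4(1,1,16,0)$, the polynomial $\sum_l\Delta_i\Delta_j$ equals $-192k^8$. By (17) and (18),
$$
\Psi=-1920\,k^8\int\eta''\chi^3+O(k^7).
$$
Since $\chi$ is arbitrary, $\eta''=0$ on $J_0$. Now (17) reduces to $\Phi=-2\sum_l\int p\eta'\xi_l\sigma_l'$. Using (18) and $\sum_l1/k_l=3/(2k)$, we obtain
$$
\Psi=-576\,\mathrm i\,k^7\int p\,\eta'\chi^3+O(k^6).
$$
As $p>0$, this gives $\eta'=0$ on $J_0$. Such intervals $J_0$ have dense union in $J$, and $\eta'=(Gc)''$ is continuous. ∎

### 3.4. Identification of the desired inertia

We first turn locality into a differential operator, as in Peetre's theorem [15], and then identify that operator.

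**Lemma 4.** There is $\kappa\ne0$ such that $Z:=G-\kappa I$ has finite rank and maps $\mathcal S_0$ into $\mathbb R\mathbf 1$.

*Proof.* Apply Lemma A, inside any given interval, to the functionals $N\circ\lambda^n$ and $Q\circ\lambda^n$ with $n\le4$. We obtain disjoint intervals $J_0$ and $J_1$ such that each $x\in C_c^\infty(J_0)$ has a correction $x^*\in C_c^\infty(J_1)$ with $x+x^*$ and $\lambda(x+x^*)$ in $\mathcal S_0$. On $J_0$ define
$$
\mathcal Tx:=(G(x+x^*))''.
$$
By (11), $x\mapsto\mathcal Tx(s)$ is a distribution whose order is bounded independently of $s$. By Lemma 3 it is supported at $s$. Thus $\mathcal T=\sum_{j\le n}a_j(s)\partial^j$. Testing on cut-off polynomials and using Lemma 2 shows that $a_j\in C^{13}$.

Lemma 3 gives $a_0=0$. Applied to $c-x-x^*$, where $x=c$ near a given point, it also gives
$$
(Gc)''=\mathcal Tc\quad\text{on }J_0,\qquad c\in\mathcal S_0 .
$$

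*The order is at most two.* Suppose $a_n\not\equiv0$. Choose nine nonzero test functions $\chi_j$ with disjoint supports in $\{a_n\ne0\}$. For each $k$ there is a unit vector $t\in\mathbb C^9$ such that $c=\sum_j t_j\chi_je^{\mathrm iks}$ lies in the complexification of $\mathcal S_0$. For large $k$, $\|\mathcal Tc\|_{L^2}$ is at least a positive multiple of $k^n$. On the other hand, $\|Gc\|=O(1)$, and $\|Gc\|_{H^4}=O(k^4)$ by (11). Interpolation gives $\|(Gc)''\|_{L^2}=O(k^2)$, so $n\le2$.

*The coefficients are constant.* By Lemma 2, $G\lambda c=\lambda Gc$ on $(0,1)$ for $c=x+x^*$. Differentiating twice and using that $p$ is affine, we get
$$
\mathcal T(\partial^4+p\partial^2+p'\partial)=(\partial^4+p\partial^2+3p'\partial)\mathcal T .
$$
The coefficients of $\partial^5$ and $\partial^4$ give $a_2'=0$ and $a_1'=0$.

*The first-order term vanishes.* The space $\mathcal Y:=\{x\in C_c^\infty(J_0):x''\in\mathcal S_0\}$ has finite codimension. For $x,y\in\mathcal Y$,
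$$
\langle Gx'',y''\rangle=a_2\int x''y''+a_1\int x'''y .
$$
The last term is antisymmetric and the others are symmetric, so it is zero. If $a_1\ne0$, then $x\mapsto x'''$ embeds the infinite-dimensional space $\mathcal Y$ in its finite-dimensional annihilator. Hence $a_1=0$.

*The constant is the same everywhere.* We now have intervals with dense union, on each of which $(Gc)''=a_2c''$ for all $c\in\mathcal S_0$. Fix $s_0\in(0,1)$. The nine independent functionals $c^{(n)}(s_0)$, $2\le n\le10$, cannot all vanish on $\mathcal S_0$. Choose $c\in\mathcal S_0$ and such an $n$ with $c^{(n)}(s_0)\ne0$.

Near $s_0$, the quotient $(Gc)^{(n)}/c^{(n)}$ is $C^1$ by Lemma 2, and it equals $a_2$ on each of the intervals. Its derivative vanishes on a dense set, so it is constant. By continuity and connectedness, there is a single $\kappa$ such that $(Gc)''=\kappa c''$ on $(0,1)$ for all $c\in\mathcal S_0$.

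Thus $Zc\in\mathcal D$ is affine and has zero slope at $0$, so it is constant. The space $Z(\mathcal S)$ is then finite-dimensional, and $Z$ has finite rank by (S2). Finally, $\kappa\ne0$ because $G$ is injective. ∎

**Lemma 5.** The range of $Z$ is contained in $\operatorname{span}\{\mathbf 1,b\}$.

*Proof.* For functionals $\alpha,\beta$, write $\alpha\wedge\beta:=\alpha\otimes\beta-\beta\otimes\alpha$. Equations (9) and (10), with the symmetry of $P$ and $\mathsf a$, give
$$
\langle Z\lambda c,x\rangle-\langle Zc,\lambda x\rangle=(Q\wedge N-\kappa\,F\wedge z)(c,x),\qquad c,x\in\mathcal S.\tag{19}
$$

We claim that the functionals $N\circ\lambda^n$ and $Q\circ\lambda^n$, $n\ge0$, are linearly independent. As in the module approach to linear systems [16], regard the algebraic dual $\mathcal S^*$ as an $\mathbb R[\lambda]$-module. Form the vector space
$$
\mathcal X:=\mathcal S^*\otimes_{\mathbb R[\lambda]}\mathbb R(\lambda).
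$$
Since $Z$ has finite rank, (19) is an identity in $\mathcal S^*\otimes_{\mathbb R}\mathcal S^*$. Its left side is a finite sum of terms $\lambda\alpha\otimes\beta-\alpha\otimes\lambda\beta$, which map to zero in $\mathcal X\otimes_{\mathbb R(\lambda)}\mathcal X$. In that space, therefore, $Q\wedge N=\kappa F\wedge z$. The right side is nonzero by (S1). So $Q$ and $N$ are independent over $\mathbb R(\lambda)$, which proves the claim.

Let $\mathcal S_1$ consist of the $x\in\mathcal S$ that vanish near $0$ and satisfy $\langle x,\mathbf 1\rangle=0$. It is invariant under $\lambda$, because $\langle\lambda x,\mathbf 1\rangle=F(x)=0$.

For $x\in\mathcal S_1$, the functional $c\mapsto\langle Zc,x\rangle$ vanishes on $\mathcal S_0$ by Lemma 4. It therefore equals
$$
N\circ\alpha_x(\lambda)+Q\circ\beta_x(\lambda)
$$
for unique polynomials $\alpha_x,\beta_x$ of degree at most three. By (19) and the claim,
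$$
\alpha_{\lambda x}=\lambda\alpha_x+Q(x),\qquad\beta_{\lambda x}=\lambda\beta_x-N(x).
$$
If $\alpha_x$ or $\beta_x$ were nonzero, iteration would give polynomials of unbounded degree. Hence $Zx=0$. By (S2), $\mathcal S_1$ is dense in $\{\mathbf 1,b\}^\perp$. Since $Z$ is self-adjoint, the lemma follows. ∎

### 3.5. Main results

**Proposition 1.** Consider the frictionless system (2), with any positive affine load $p$ and any $r\ge0$.

(i) Let $H_d$ be assignable, with controller coordinates chosen as in Subsection 3.1. Then the quadratic part of its restriction to $\zeta=\dot\zeta=0$ equals that of a function (4) or (5).

(ii) Conversely, every function (4) or (5) that satisfies (A1) is assignable, with $r=0$.

*Proof.* (i) Put $y:=(y_a,y_u)^\top=(z(v),V_N(v))^\top$. We have
$$
\|v\|^2=\|v-y_a\mathbf 1\|^2-2y_ay_u+\bar my_a^2 .\tag{20}
$$
By Lemma 5, there are a symmetric $2\times2$ matrix $S$ and a nonzero $n\in\mathbb R^2$ such that
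$$
\langle Gv,v\rangle=\kappa\|v-y_a\mathbf 1\|^2+y^\top Sy,\qquad N(v)=n^\top y .
$$
For $c\in\mathcal S$ and $v\in\mathcal V\cap\ker N$, equations (9) and (10) give
$$
(P-\kappa\mathsf a)[c,v]=-z(\lambda c)\left[\kappa y_u+(Sy)_1\right]-\left[\bar mz(\lambda c)-F(c)\right](Sy)_2 .
$$
The left side is continuous in $c$ for the norm of $\mathcal V$. By (S3), it follows that
$$
\kappa y_u+(Sy)_1=(Sy)_2=0\qquad\text{whenever }n^\top y=0.\tag{21}
$$
The left side is then zero. By (S2) and symmetry, $P-\kappa\mathsf a$ is a multiple of $N\otimes N$. Set $k_u:=\kappa$.

Suppose $n_2\ne0$. By (21), the second row of $S$ is a multiple of $n^\top$. Thus
$$
S=\gamma nn^\top+\operatorname{diag}(k_a,0)
$$
for some $\gamma$ and $k_a$. The other condition in (21) says that $\tilde y=k_ay_a+k_uy_u$ is a multiple of $N$. This multiple is nonzero because $k_u\neq0$. We obtain the quadratic part of (4). Moreover $k_a\ne0$, since otherwise $G\mathbf 1=0$.

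Suppose $n_2=0$. Then $N$ is a multiple of $z$, and (21) gives $S_{12}=-\kappa$ and $S_{22}=0$. By (20), we obtain the quadratic part of (5).

(ii) Each bracket in (6) is affine in $\tau$, and the coefficient of $\tau$ depends continuously on $w$. At $w=0$, the coefficient of $\tau$ in the whole product is $N(v)$, which is not identically zero by (A1). Hence, near the origin, $\tau$ can be chosen to make the bracket vanish. ∎

**Proposition 2.** Consider the frictionless system (2), with a positive affine load $p$.

(i) If the beam is buckled, then $d^2V_d(0)$ takes both signs, for every $r\ge0$ and every assignable $H_d$. In particular, $V_d$ has no local minimum at the origin.

(ii) If the beam is not buckled, then $H+\frac12z^2$ is assignable, has $D_d(0)=I$, and has a strict local minimum at the origin.

For a beam of negligible weight, the problem of Subsection 2.3 is therefore solvable if and only if
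$$
MgL^2\le\tfrac{\pi^2}{4}EI .
$$

*Proof.* (i) By Proposition 1, the Hessian of $V_d$ on $\zeta=0$ is
$$
P[w,w]=k_u\,\mathsf a[w,w]+K_I\tilde N(w)^2,
$$
where $\tilde N$ is $k_az+k_uV_N$ or $z$. In both cases $\tilde N(\mathbf 1)\ne0$. Adding a suitable constant to $w$ makes $\tilde N(w)=0$ and does not change $\mathsf a[w,w]$. For a buckled beam $\mathsf a$ takes both signs, and hence so does $P$.

(ii) The function belongs to family (5). Write
$$
V=\tfrac12\int(\vartheta'^2-p\vartheta^2)+\int p\left(\cos\vartheta-1+\tfrac12\vartheta^2\right).
$$
The first integral is nonnegative because $\mathsf a\ge0$. The second is positive unless $\vartheta\equiv0$. ∎

**Remark 3.** Suppose the beam is buckled and a feedback enforces (A2) on a neighbourhood $\mathcal U$ of the origin. By (i), there are arbitrarily small configurations with $w\in\mathcal D$ and $V_d<0$. A classical solution that starts there at rest cannot both remain in $\mathcal U$ and converge to the origin.

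**Remark 4.** With a single mode, $\mathsf a$ is negative on the deflections, and the choice $k_u<0$ turns a maximum into a minimum. This is the mechanism of [1]. For the whole beam, $\mathsf a$ has a saddle. Proposition 1 shows that the natural remedy, reversing the energy of the buckled mode alone, is not available.

## 4. Linearized and Truncated Models

### 4.1. The linearized beam can be shaped

For the linearized beam, the remedy of Remark 4 does work. The range of loads below includes that of [1].

**Proposition 3.** Let $p$ be constant, with $\pi^2/4<p\le3\pi^2/4$. For the system $\ddot w+\mathcal Aw=b\tau$, there is a quadratic function of kinetic plus potential form, bounded and coercive on $\mathcal V\times\mathcal H$, that satisfies (A2) with $r=0$.

*Proof.* The eigenvalues of $-\psi''$ with $\psi(0)=\psi'(1)=0$ are $\pi^2/4,\ 9\pi^2/4,\dots$ Hence $\ker\mathcal A=\mathbb R\mathbf 1$, and $\mathcal A$ has exactly one negative eigenvalue $-\sigma^2$, which is simple. Let $\phi$ be its eigenfunction.

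We first show that $\phi(0)\ne0$. Otherwise $\psi:=\phi'$ satisfies $\int\mu\psi=\langle\phi,\mathbf 1\rangle=0$. For $e:=\sqrt2\sin(\pi s/2)$ we have
$$
\int e=\frac{2\sqrt2}{\pi}>\frac12,\qquad\int(1-s)\,e=\sqrt2\left(\frac2\pi-\frac4{\pi^2}\right)>\frac1{2\sqrt3}.
$$
Thus $\int\mu e\ge\frac12\|\mu\|_{L^2}$, and so $(\int\psi e)^2\le\frac34\int\psi^2$. Consequently
$$
\int\psi'^2\ge\left(\frac34+\frac94\right)\frac{\pi^2}{4}\int\psi^2\ge p\int\psi^2,
$$
which contradicts $\mathsf a[\phi,\phi]<0$.

Put $q_0:=\langle w,\mathbf 1\rangle$ and $q_1:=\langle w,\phi\rangle/\phi(0)$. Then $\ddot q_0=\tau$ and $\ddot q_1=\sigma^2q_1+\tau$. Let $w_+$ be the projection of $w$ on $\{\mathbf 1,\phi\}^\perp$. Fix $\gamma>1+\|b\|^2$, and define
$$
Y:=\langle b,w_+\rangle+q_0-\gamma q_1,
$$
$$
2H_d:=\left(\|\dot w_+\|^2+\dot q_0^2-\gamma\dot q_1^2+K_D\dot Y^2\right)+\left(\mathsf a[w_+,w_+]+\gamma\sigma^2q_1^2+Y^2\right).
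$$
The second bracket is coercive on $\mathcal V$. On the hyperplane $\dot Y=0$, the Cauchy–Schwarz inequality gives
$$
\gamma\dot q_1^2\le\frac{1+\|b\|^2}{\gamma}\left(\|\dot w_+\|^2+\dot q_0^2\right).
$$
The first bracket is therefore coercive on that hyperplane, and hence on $\mathcal H$ for large $K_D$. Finally, $\dot H_d=\dot Y(\tau+K_D\ddot Y+Y)$, so (A2) follows as in Proposition 1(ii). ∎

### 4.2. Designs for truncated models must degenerate

Let $\mathcal E_1\subset\mathcal E_2\subset\cdots$ be finite-dimensional subspaces of $\mathcal D$ that contain $\mathbf 1$ and whose union $\mathcal E$ is dense in $\mathcal D$. The *$n$-th truncation* is the Euler–Lagrange system with the energies (1) restricted to $\mathcal E_n$, driven by the force $\tau$ on the cart.

**Proposition 4.** Let the beam be buckled, and fix a small $\epsilon>0$. Only finitely many truncations admit a $C^5$ function $H_d^n$ of kinetic plus potential form, with $r=0$, that has the following properties for $\|w\|_{\mathcal V},\|v\|_{\mathcal V}<\epsilon$.

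(i) At each state, some $\tau$ makes $\dot H_d^n\le0$.

(ii) $D_d^n(0)\ge\epsilon I$ and $V_d^n\ge V_d^n(0)=0$.

(iii) The maps $D_d^n$, $V_d^n$ and their derivatives up to order five are bounded by $1/\epsilon$, with positions measured in $\mathcal V$ and velocities in $\mathcal H$.

*Proof.* Suppose there are infinitely many, and regard $D_d^n(w)$ as a bilinear form. By the Arzelà–Ascoli theorem and a diagonal argument, a subsequence converges locally in $C^4$ on the $\epsilon$-ball of each $\mathcal E_j$. The limit and its first four derivatives have bounds and Lipschitz constants independent of $j$. It therefore extends to a $C^4$ function $H_d$ of the form in Subsection 2.3, and this function satisfies (ii).

For $w,v\in\mathcal E_n$, the acceleration of the truncation is the $D(w)$-orthogonal projection on $\mathcal E_n$ of the acceleration in (2). These projections converge strongly in $\mathcal H$. Write
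$$
\dot H_d^n=\mathcal L_n(w,v)+\tau\,\omega_n(w)v .
$$
By (iii), for each small $w\in\mathcal E$, the functions $\mathcal L_n$ and $\omega_n$ converge to their counterparts $\mathcal L$ and $\omega$ for $H_d$. The convergence is locally uniform in $v\in\mathcal E_j$, because they are polynomials in $v$ of degree at most three.

Choose $e\in\mathcal E$ with $\omega(0)e\ne0$. For small $w,v\in\mathcal E$ and large $n$, property (i) gives
$$
\mathcal L_n\!\left(w,\ v-\frac{\omega_n(w)v}{\omega_n(w)e}\,e\right)\le0 .
$$
Passing to the limit and using density, we get $\mathcal L(w,v)\le0$ for all small $(w,v)\in\mathcal D\times\mathcal V$ with $\omega(w)v=0$. At the other states, a suitable $\tau$ makes $\dot H_d\le0$. So $H_d$ is assignable and $V_d$ has a local minimum, contrary to Proposition 2(i). ∎

## 5. Conclusions and Future Research

For a frictionless elastica on a cart, $C^4$ kinetic and potential energy shaping with nondegenerate inertia cannot raise the admissible load above the buckling load. This remains true with finitely many virtual degrees of freedom. The one-mode theorem of [1] therefore cannot be extended to the beam within this class. The limitation does not come from the simplicity of the PID: at second order, and apart from the collocated design, no other choice exists.

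These results do not say that the beam cannot be stabilized. They do not cover Lyapunov functions with another dependence on the velocities, or those defined only for smoother states. Nor do they cover a fixed amount of friction in the beam, so they are compatible with the experiments in [1].

Two questions remain open. The first is how much friction restores energy shaping at a given load. The second is whether exact energy shaping already fails for some finite number of modes, since Proposition 4 excludes only designs with uniform bounds.

## Appendix. Correction of Test Functions

**Lemma A.** Let $\mathcal W$ be a finite-dimensional space of distributions of finite order on an interval $J$. Then $J$ contains an interval $J_*$ with the following property. For every interval $J_1\subset J_*$, there are finitely many $\ell_a\in\mathcal W$ and $\chi_a\in C_c^\infty(J_1)$ such that $\mathcal W$ annihilates
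$$
x+x^*,\qquad x^*:=-\sum_a\ell_a(x)\chi_a,
$$
for every $x\in C_c^\infty(J_*)$. In particular, each derivative of $x^*$ is bounded by a multiple of a fixed $C^n$ norm of $x$.

*Proof.* Choose $J_*$, compactly contained in $J$, so that the space of restrictions $\mathcal W|_{J_*}$ has the least possible dimension. Restriction from $\mathcal W|_{J_*}$ to $\mathcal W|_{J_1}$ is onto, and by minimality it is also injective. Choose the $\ell_a$ so that their restrictions form a basis of $\mathcal W|_{J_*}$. They remain independent on $J_1$, so they have a dual family $\chi_a$ in $C_c^\infty(J_1)$. Then $\ell_a(x+x^*)=0$ for every $a$. ∎
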